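\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vb}{\overline{v}}
\newcommand{\Alt}{\operatorname{Alt}}

\title{Deterministic Budget-Balanced Auctions with Vanishing Loss\\ for Bounded Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An efficient truthful auction cannot return all of its revenue to the bidders. A fixed price can, but it may lose half of the largest possible valuation. Gu, Zhang, Zhao and Zhao asked how efficiency and the residual budget are related for deterministic diffusion auctions. We show that the residual budget can be exactly zero at a vanishing cost in efficiency. For one item and $n$ bidders with valuations in $[0,1]$, we construct a deterministic, incentive compatible, individually rational and exactly budget-balanced mechanism that loses $O(n^{-1/10})$ welfare on every profile. It extends to a diffusion auction on networks in which the sponsor's $n$ neighbours lead disjoint branches, including all trees. There the winner is compared with all participants except those who are reached only through her. We also prove two impossibility results for deterministic truthful mechanisms with measurable allocation and $n\ge2$. Exact balance forces a loss of at least $1/n$, so the optimal loss is $n^{-\Theta(1)}$. With unbounded valuations, exact balance rules out every positive welfare ratio.
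\end{abstract}

\section{Introduction}

A non-profit sponsor wants to give an item to an agent who values it highly, and she wants all money to stay with the agents. The Vickrey auction~\cite{vickrey} achieves the first goal. By the Green--Laffont theorem~\cite{gl}, no efficient truthful mechanism also achieves the second. Redistribution mechanisms therefore keep the efficient allocation and return as much revenue as they can~\cite{cavallo,gc09,moulin}. With $n$ bidders, the mechanism of Guo and Conitzer~\cite{gc09} keeps at most a fraction $(n-1)/(2^{n-1}-1)$ of the Vickrey revenue. When there are several items, leaving some of them unallocated can make the agents better off~\cite{destroy,gc14}.

In a diffusion auction, the agents must also be willing to invite their neighbours in a social network. The first such auction is the Information Diffusion Mechanism (IDM)~\cite{idm}, and randomized ones with welfare guarantees have appeared recently~\cite{pdm}. Redistribution on networks was introduced by Zhang, Zhao and Chen~\cite{nrm}. Gu, Zhang, Zhao and Zhao~\cite{gu} then gave a general framework whose residual budget tends to zero when the network grows evenly. They pointed out that exact balance becomes possible once efficiency is dropped, with fixed pricing as an example. They left open how efficiency and the residual budget are related.

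This question is difficult even without a network. The usual way to balance the budget is to exclude one agent, called the sink, and to pay her the revenue. Choosing the sink at random gives high expected welfare~\cite{gl}, and other randomized mechanisms have been studied in~\cite{gncgj,lms}. A deterministic sink, however, may be the only agent who wants the item. The known structural results suggest that little else is available. In bilateral trade, balanced truthful mechanisms are essentially posted prices~\cite{hr}. No balanced truthful mechanism that always allocates is symmetric~\cite{kot}. With general valuations over alternatives, every deterministic neutral one has a sink~\cite{ns}. To our knowledge, for valuations in $[0,\vb]$ and any $n\geq2$, no deterministic balanced truthful mechanism was known to beat the worst-case loss $\vb/2$ of a fixed price.

We show that the optimal worst-case loss tends to zero, and that it does so polynomially. Our mechanism is deterministic, incentive compatible, individually rational and exactly balanced, and it loses $O(n^{-1/10})\,\vb$ on every profile. It works as a diffusion auction whenever the sponsor's $n$ neighbours lead disjoint branches. On these networks it retains the efficiency guarantee of IDM up to the same error. Conversely, every deterministic balanced truthful mechanism with measurable allocation loses at least $\vb/n$. Thus removing the last, exponentially small part of the revenue costs polynomially much welfare. If valuations are unbounded, no such mechanism guarantees any positive fraction of the optimal welfare.

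The mechanism rounds each bid down to a personal price grid and selects a bidder on the highest level. Its only freedom is how to break ties. Since the grids differ slightly, changing the winner of a tie changes the revenue. We use such changes to move the part of the revenue that cannot be returned from each level to the next, and above the last level it disappears. Other agents' bids determine which change applies. This is reminiscent of the use of bids in place of coins in the derandomization of auctions~\cite{derand}, although here the cancellation has to be exact.

\section{Preliminaries}

We use the model of~\cite{gu}. A sponsor $s$ has one item, and $N$ is a finite set of agents. The sponsor's neighbours are $r_s=\{1,\dots,n\}$, so $n$ counts her neighbours rather than all agents. Agent $u$ has a private type $\theta_u=(v_u,r_u)$, which consists of her valuation and her set of neighbours. Except in Theorem~\ref{thm:ratio}, valuations lie in a known interval $[0,\vb]$. She reports $\theta'_u=(v'_u,r'_u)$ with $r'_u\subseteq r_u$. The \emph{participants} are the agents reachable from $s$ along the reported edges.

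A mechanism specifies an allocation $\pi_u(\theta')\in\{0,1\}$ with $\sum_u\pi_u(\theta')\le1$ and payments $x_u(\theta')\in\mathbb R$. In particular, all mechanisms in this paper are deterministic. Only participants can win, pay, be paid or affect the outcome. The utility of $u$ is $\pi_uv_u-x_u$, and the \emph{residual budget} is $S(\theta')=\sum_ux_u(\theta')$.

\begin{definition}
A mechanism is \textbf{incentive compatible} (IC) if reporting her true type maximizes each agent's utility, whatever the others report. It is \textbf{individually rational} (IR) if an agent who reports her true valuation never has negative utility. It is \textbf{budget-balanced} (BB) if $S(\theta')=0$ for all $\theta'$.
\end{definition}

For a participant $u$, let $D_u$ consist of $u$ and all participants who can be reached only through $u$. We call $u$ a \emph{critical ancestor} of the other members of $D_u$. These sets are the subtrees of the diffusion critical tree~\cite{gu}.

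The \emph{branch} $B_i$ of $i\in r_s$ is the set of agents reachable from $i$, including $i$, by paths that avoid $s$ and the other neighbours of $s$. A network has \emph{disjoint branches} if $B_1,\dots,B_n$ are pairwise disjoint. In that case $B_i=D_i$. The graph inside a branch may be arbitrary, and the property is preserved when invitations are withheld. Every tree has disjoint branches. The \emph{star}, where $N=r_s$, is the traditional setting.

Under IDM, the winner $w$ has a valuation at least as high as that of every participant outside $D_w$. No positive ratio against all participants is possible for a deterministic IC and IR mechanism without a deficit~\cite{nrm}. We therefore take the guarantee of IDM as the benchmark.

\begin{definition}
At a truthful profile with winner $w$, the \textbf{loss} is $\max_u v_u-v_w$, where $u$ ranges over $w$ and all participants outside $D_w$. If nobody wins, the loss is the highest valuation of a participant. The loss of a mechanism is the supremum over all profiles in its domain.
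\end{definition}

On a star this is the usual additive loss of social welfare. We first recall what fixed pricing achieves there.

\begin{framed}
\noindent\textbf{Fixed Pricing with price $p\in(0,\vb)$}
\begin{enumerate}
\item Give the item to agent $1$.
\item If $v'_1<p$ and some other agent bids at least $p$, the first such agent buys the item from agent $1$ at price $p$.
\end{enumerate}
\end{framed}

\begin{proposition}\label{prop:fixed}
On a star with $n\ge2$, fixed pricing is IC, IR and BB, and its loss is $\max\{p,\vb-p\}\ge\vb/2$.
\end{proposition}

\begin{proof}
Each agent only accepts or rejects a trade at a given price, which gives the three properties. The winner and the highest bidder are either both below $p$ or both at least $p$, which bounds the loss. The profiles $(p,\vb,0,\dots,0)$ and $(0,v_2,0,\dots,0)$ with $v_2\uparrow p$ show that the bound is tight.
\end{proof}

\section{Exact Redistribution for Diffusion Auctions}

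We first solve the problem for $n$ bidders with finitely many bid levels. The network returns in Section~\ref{sec:network}. Throughout this section, $A$ is an absolute positive integer constant that is chosen in Lemma~\ref{lem:rebate}, and $n$ is sufficiently large given $A$.

\subsection{Tie-Breaking Auctions}

Set
\[
L=\lfloor n^{1/10}\rfloor,\qquad Q=(2L)!.
\]
Each bidder will be given a \emph{role} $(k,c,e)$ with $k\in\{1,\dots,L+1\}$ and $c,e\in\{0,\dots,2L-1\}$. We call $c$ her \emph{class}. There are $m=4L^2(L+1)$ roles. A bidder $u$ with role $(k,c,e)$ has the integer prices
\[
p_u(\ell)=Q(A+\ell)+\begin{cases}c&\text{if }\ell\le k,\\ e&\text{if }\ell>k,\end{cases}
\qquad \ell=1,\dots,L+1.
\]
Since $Q(A+\ell)\le p_u(\ell)<Q(A+\ell+1)$, her prices are strictly increasing.

A \emph{level profile} is a vector $y\in\{0,\dots,L\}^n$. A \emph{tie-breaking rule} selects, for each $y\ne0$, a winner among the bidders with the highest level. At $y=0$ nobody wins. Let $q_i(y)$ indicate that $i$ wins. Every tie-breaking rule is monotone, because a winner who raises her level becomes the only highest bidder. The \emph{threshold} $\ell_i^*(y_{-i})$ is the lowest level at which $i$ wins, if there is one. The \emph{revenue} is $P(y)=p_w(\ell^*_w(y_{-w}))$, where $w$ is the winner, and $P(0)=0$. By telescoping,
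\begin{equation}\label{eq:rev}
P(y)=\sum_{i=1}^n\sum_{\ell=1}^L q_i(\ell,y_{-i})\Big(p_i(\ell)\one[y_i\ge\ell]-p_i(\ell+1)\one[y_i\ge\ell+1]\Big).
\end{equation}

\begin{definition}
A function of $y$ is \textbf{redistributable} if it has the form $\sum_iF_i(y_{-i})$. We write $F\equiv F'$ if $F-F'$ is redistributable.
\end{definition}

Our first goal is a tie-breaking rule with $P\equiv0$. A \emph{box} is a product of nonempty integer intervals, one for each bidder, and we identify it with its indicator function. A box in which some bidder has the interval $[0,L]$ is redistributable.

When a level $\ell\in\{1,\dots,L\}$ is fixed, we write $a_u=p_u(\ell)$, $b_u=p_u(\ell+1)$ and
\[
\lambda_u=\one[y_u<\ell],\qquad \tau_u=\one[y_u=\ell],\qquad \varphi_u=\lambda_u+\tau_u .
\]
We also define
\begin{equation}\label{eq:omega}
\omega_u=b_u\varphi_u-a_u\lambda_u=a_u\tau_u+(b_u-a_u)\varphi_u=b_u\tau_u+(b_u-a_u)\lambda_u
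\end{equation}
and
\begin{equation}\label{eq:M}
M_{ij}=\omega_i\tau_j-\tau_i\omega_j=(a_i-a_j)\tau_i\tau_j+(b_i-a_i)\varphi_i\tau_j-(b_j-a_j)\tau_i\varphi_j .
\end{equation}
The three coefficients in~\eqref{eq:M} are integers whose absolute values sum to at most $5Q$.

The \emph{default rule} breaks ties in favour of the largest index. Its revenue is denoted by $P^0$. We will modify it as follows.

\begin{definition}
A \textbf{switch} at level $\ell$ consists of two bidders $i<j$ and a box $Z\subseteq[0,\ell]^n$ in which $i$ and $j$ have the interval $\{\ell\}$ and every bidder $u>j$ has an interval inside $[0,\ell-1]$. The default winner on $Z$ is $j$. Applying the switch makes $i$ the winner on $Z$.
\end{definition}

Let $Z_{-ij}$ be the product of the factors of $Z$ other than those of $i$ and $j$. For $0\le r\le n$, define the box
\[
K_{\ell,r}=\prod_{u\le r}\one[y_u\le\ell]\prod_{u>r}\one[y_u\le\ell-1].
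\]
These boxes are totally ordered by inclusion.

\begin{lemma}\label{lem:switch}
The default revenue satisfies
\begin{equation}\label{eq:default}
P^0\equiv\sum_{\ell=1}^L\sum_{i=1}^n\big(p_i(\ell+1)K_{\ell,i}-p_i(\ell)K_{\ell,i-1}\big).
\end{equation}
Applying switches with pairwise disjoint boxes gives a tie-breaking rule with revenue $P^0+\sum_Z\Delta_Z$, where
\begin{equation}\label{eq:effect}
\Delta_Z=\Big((a_i-a_j)\tau_i\tau_j-(b_i-a_i)(1-\varphi_i)\tau_j+(b_j-a_j)\tau_i(1-\varphi_j)\Big)Z_{-ij}\equiv M_{ij}Z_{-ij}.
\end{equation}
\end{lemma}

\begin{proof}
The bracket in~\eqref{eq:rev} equals $\omega_i-(b_i-a_i)$. Since $q_i(\ell,y_{-i})$ does not depend on $y_i$, we may replace the bracket by $\omega_i$ up to $\equiv$. Under the default rule, $q_i(\ell,y_{-i})=\prod_{u<i}\varphi_u\prod_{u>i}\lambda_u$, which gives~\eqref{eq:default}. A switch adds $\tau_jZ_{-ij}$ to $q_i(\ell,y_{-i})$ and subtracts $\tau_iZ_{-ij}$ from $q_j(\ell,y_{-j})$. Substituting in~\eqref{eq:rev} gives~\eqref{eq:effect}.
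\end{proof}

\subsection{Balanced Tie-Breaking}

We will replace each box in~\eqref{eq:default} by boxes in which certain bidders have longer intervals, until one of these intervals is $[0,L]$. Each step uses a team of bidders and leaves a slightly smaller team for the next level.

\begin{definition}
For $1\le\ell\le L+1$, an \textbf{$\ell$-team} is a set $T$ of bidders with the following property. For some set $C$ of $2L-\ell+1$ classes, $T$ consists of exactly one bidder of each role $(k,c,e)$ with $k\ge\ell$ and $c\in C$.
\end{definition}

Every team is nonempty. A set with one bidder of each role contains an $\ell$-team for every $\ell$.

Fix $\ell\le L$ and an $\ell$-team $T$. For $U\subseteq T$, let $\Phi_U=\prod_{u\in U}\varphi_u\prod_{u\in T\setminus U}\lambda_u$. A \emph{move} is a function
\begin{equation}\label{eq:move}
\mu=M_{ij}\prod_{u\in X\setminus\{i,j\}}\tau_u\prod_{u\in T\setminus X}\lambda_u,
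\qquad X\subseteq T,\quad j=\max X,\quad i\in X\setminus\{j\}.
\end{equation}
Moves will be realized by switches. A switch cannot be applied fractionally, so the next lemma needs integer coefficients. The roles are designed for this purpose.

\begin{lemma}\label{lem:team}
The function $\Phi_\emptyset$ is a sum of $Q^{O(m)}$ terms, with repetitions allowed. Each term is either $\pm\mu$ for a move $\mu$, or $\pm\Phi_U$ for a set $U$ that contains an $(\ell+1)$-team.
\end{lemma}

\begin{proof}
First take any distinct $i,j\in T$ and multiply $M_{ij}$ by one of $\lambda_u,\tau_u,\varphi_u$ for every other $u\in T$. The product is a sum of at most $2^m$ signed moves. Indeed, expanding $\varphi_u=\lambda_u+\tau_u$ gives expressions of the form~\eqref{eq:move}, except that $h=\max X$ need not be $j$. If $h=i$, use $M_{ij}=-M_{ji}$. If $h\notin\{i,j\}$, use $\tau_hM_{ij}=\tau_jM_{ih}-\tau_iM_{jh}$.

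Call a member of $T$ \emph{regular} if her role has $k>\ell$, and a \emph{helper} if it has $k=\ell$. Regular members satisfy $b_u=a_u+Q$. Let $U$ be a set of regular members, and suppose that two regular members $i,j\notin U$ have different classes $c_i,c_j$. Then $d=a_i-a_j=c_i-c_j$ divides $Q$, and~\eqref{eq:M} gives
\begin{equation}\label{eq:normal}
\frac{M_{ij}}d=\lambda_i\lambda_j-\Big(1+\frac Qd\Big)\varphi_i\lambda_j-\Big(1-\frac Qd\Big)\lambda_i\varphi_j+\varphi_i\varphi_j .
\end{equation}

We use two helpers to remove the division by $d$. Since $|C|\ge L+1$, the set $C$ contains consecutive classes $c$ and $c+1$. Let $\alpha$ and $\beta$ be the helpers with roles $(\ell,c,c_i)$ and $(\ell,c+1,c_i)$. Then $b_\alpha=b_\beta=b_i$ and $a_\beta=a_\alpha+1$.

Put $\omega'_u=\omega_u-b_i\tau_u$. We have $M_{uu'}=\omega'_u\tau_{u'}-\tau_u\omega'_{u'}$ for all $u\neq u'$. Expanding a $3\times3$ determinant with two equal rows gives
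\[
\omega'_\alpha M_{ij}+\omega'_iM_{j\alpha}+\omega'_jM_{\alpha i}=0.
\]
By~\eqref{eq:omega}, $\omega'_\alpha=(b_i-a_\alpha)\lambda_\alpha$, $\omega'_i=Q\lambda_i$ and $\omega'_j=Q\lambda_j-d\tau_j$. Hence
\[
(b_i-a_\alpha)\lambda_\alpha\frac{M_{ij}}d=-\frac Qd\lambda_iM_{j\alpha}+\Big(\tau_j-\frac Qd\lambda_j\Big)M_{\alpha i}.
\]
The same identity holds for $\beta$. Multiply the identity for $\alpha$ by $\lambda_\beta$ and the one for $\beta$ by $\lambda_\alpha$, and subtract. The left side becomes $\lambda_\alpha\lambda_\beta M_{ij}/d$, and the right side has integer coefficients. Now multiply by the factors of $\Phi_U$ outside $\{i,j,\alpha,\beta\}$. By~\eqref{eq:normal} and the first paragraph,
\[
\Phi_U=\Big(1+\frac Qd\Big)\Phi_{U\cup\{i\}}+\Big(1-\frac Qd\Big)\Phi_{U\cup\{j\}}-\Phi_{U\cup\{i,j\}}+\Sigma,
\]
where $\Sigma$ is a sum of at most $(4Q+2)2^m$ signed moves.

Start from $U=\emptyset$ and apply this identity as long as possible. The recursion has depth at most $m$, and each step produces at most $2Q+3$ signed terms $\Phi_{U'}$. The total number of terms is therefore $Q^{O(m)}$. When the recursion stops at $U$, all regular members outside $U$ lie in a single class $c_0\in C$. The regular members with classes in $C\setminus\{c_0\}$ then form an $(\ell+1)$-team inside $U$.
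\end{proof}

Lemma~\ref{lem:team} may call for the same move many times and with either sign, whereas the winner at a profile can be changed only once. We use pools of additional bidders to place the copies on disjoint boxes. Let
\[
f=\lfloor n/(4Lm)\rfloor=\Theta(L^6).
\]
In increasing order of index, arrange the bidders as
\[
\text{idle bidders},\quad\text{block }L,\quad\text{block }L-1,\quad\dots,\quad\text{block }0 .
\]
Block $\ell$ begins with a set $G_\ell$ that has one bidder of each role. If $\ell\ge1$, it continues with $m$ \emph{pools}, one for each role, and each pool consists of $f$ bidders of its role. The blocks contain $(L+1)m+Lmf\le n/2$ bidders. The remaining bidders are idle and have arbitrary roles.

The procedure below maintains a list of signed terms. Every term records a team and an \emph{origin}, which is the box $K_{\ell,r}$ from which it was derived. We write $[0,o_u]$ for the interval of $u$ in the origin. A box with team $T$ is \emph{$\ell$-ready} if the following conditions hold.
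\begin{itemize}
\item[(R1)] $T$ is an $\ell$-team inside blocks $0,\dots,\ell-1$, and its members have the interval $[0,\ell-1]$.
\item[(R2)] All intervals lie in $[0,\ell]$. Those of blocks $0,\dots,\ell-1$ and of the pools of block $\ell$ lie in $[0,\ell-1]$.
\item[(R3)] The idle bidders and blocks $\ell,\dots,L$ have the same intervals as in the origin.
\end{itemize}
Each $K_{\ell,r}$ is its own origin. If $G_\ell\subseteq\{1,\dots,r\}$, it is $(\ell+1)$-ready with a team inside $G_\ell$, and we give it the label $\ell+1$. Otherwise it is $\ell$-ready with a team inside $G_{\ell-1}$, and we give it the label $\ell$.

Let $Y$ be a product of intervals in which the bidders of a set $W=\{u_1,\dots,u_{|W|}\}$ have intervals $[0,o_u]$ with $o_u<\ell$. Let $Y^W$ be obtained by replacing these intervals with $[o_u+1,\ell]$. Applying $\one[o_u<y_u\le\ell]=\varphi_u-\one[y_u\le o_u]$ to one member of $W$ at a time gives
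\begin{equation}\label{eq:tel}
Y^W=(-1)^{|W|}Y+\sum_{h=1}^{|W|}(-1)^{h-1}Y_h .
\end{equation}
Here $Y_h$ gives the interval $[0,\ell]$ to $u_h$, agrees with $Y^W$ on the later members of $W$, and agrees with $Y$ elsewhere. We say that $u_h$ is \emph{raised} in $Y_h$. The sets $W$ will be taken from a family of subsets of a pool, called \emph{codewords}, which is chosen in Lemma~\ref{lem:separate}.

\begin{framed}
\noindent\textbf{Balanced Tie-Breaking (BTB)}

\noindent\rule{\linewidth}{0.5pt}

\noindent\textsc{Input}: the number $n$ of bidders.

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item List the signed boxes of~\eqref{eq:default}, each repeated according to its coefficient, with the labels and teams given above.
\item For $\ell=1,\dots,L$, do the following.
\begin{enumerate}
\item Write each term with label $\ell$ as $\pm\Phi_\emptyset Y$, where $Y$ collects the factors outside its team $T$. Expand $\Phi_\emptyset$ by Lemma~\ref{lem:team}. Give each term $\pm\Phi_UY$ the label $\ell+1$ and an $(\ell+1)$-team inside $U$. Call the terms $\pm\mu Y$ \emph{pending}.
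\item Run one round for each pool $F$ of block $\ell$. In this round, give every pending term $\sigma\mu Y$, where $\sigma=\pm1$, its own codeword $W\subseteq F$ with $(-1)^{|W|}=-\sigma$. With $X,i,j$ as in~\eqref{eq:move}, record the switch from $j$ to $i$ on
\[
Z=\prod_{u\in X}\tau_u\prod_{u\in T\setminus X}\lambda_u\cdot Y^W .
\]
For the next round, replace the term by the $|W|$ pending terms $(-1)^{h-1}\mu Y_h$.
\item After the $m$ rounds, expand each pending term into signed boxes by~\eqref{eq:M}. Give them the label $\ell+1$ and an $(\ell+1)$-team among the $m$ bidders who were raised in that term.
\end{enumerate}
\end{enumerate}
\noindent\rule{\linewidth}{0.5pt}

\noindent\textsc{Output}: the default rule with all recorded switches applied.
\end{framed}

BTB does not look at any reports. It is run once, before the auction.

\begin{lemma}\label{lem:ready}
In BTB, every box with label $\ell$ is $\ell$-ready, and every recorded $Z$ defines a switch.
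\end{lemma}

\begin{proof}
The initial boxes were checked above. Assume the claim for the boxes with label $\ell$. Stage $\ell$ changes only the factors of $T$ and of the pools of block $\ell$. By (R2) and (R3), a pool still has the intervals $[0,o_u]$ with $o_u<\ell$ when its round begins. So $Y^W$ is defined, and all intervals stay inside $[0,\ell]$.

Since $j\in T$, every bidder $u>j$ lies in blocks $0,\dots,\ell-1$. If $u\in T$, then $u\notin X$ and her factor in $Z$ is $\lambda_u$. If $u\notin T$, her interval lies in $[0,\ell-1]$ by (R2). Thus $Z$ defines a switch.

The boxes created in steps (a) and (c) lie in $[0,\ell]^n$. They agree with their origin on the idle bidders and on blocks $\ell+1,\dots,L$. Their teams lie in blocks $0,\dots,\ell$ and have the intervals $[0,\ell]$. In step (c) a team exists because one bidder of each role was raised. Hence these boxes are $(\ell+1)$-ready.
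\end{proof}

\begin{lemma}\label{lem:separate}
The codewords can be chosen so that BTB records $2^{o(f)}$ switches and, for any two of them, at least $f/8$ pool bidders have disjoint intervals in the two boxes. In particular, the boxes are pairwise disjoint.
\end{lemma}

\begin{proof}
The list starts with at most $2nLQ(A+L+2)$ terms. Each stage multiplies its length by at most $Q^{O(m)}\cdot f^m\cdot5Q$. So, whichever codewords are used, the length is bounded by an integer $\kappa$ with
\[
\log\kappa=O\big(Lm(\log Q+\log f)\big)=O(L^5\log L)=o(f).
\]
At most $Lm\kappa=2^{o(f)}$ switches are recorded.

Choose independently $\kappa$ uniform subsets of even size and $\kappa$ uniform subsets of odd size of an $f$-element set. For two of them, $W$ and $W'$, the first $f-1$ elements lie in $W\setminus W'$ independently with probability $1/4$. By the Chernoff bound, $|W\setminus W'|<f/8$ has probability $2^{-\Omega(f)}$. By a union bound, there is a choice with $|W\setminus W'|\ge f/8$ for all ordered pairs. In particular, $|W|\ge f/8$ for every $W$. We use this family in each pool.

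Consider distinct switches $Z$ and $Z'$, whose origins have intervals $[0,o_u]$ and $[0,o'_u]$. The origins are nested, so we may assume that $o'_u\le o_u$ for all $u$. If the origins are equal, we also assume that the round of $Z'$ is not later than that of $Z$. Let $F$ be the pool and $W$ the codeword used for $Z$.

Among the term that produced $Z'$ and the terms from which it was derived, at most one received a codeword in $F$. Let $W'$ be this codeword, or let $W'=\emptyset$ if there is none. Then $W'\ne W$, since otherwise $Z'$ would have the same origin as $Z$ and a later round. In the derivation of $Z'$, a bidder of $F\setminus W'$ belongs to no codeword and to no team, so she keeps the interval $[0,o'_u]$. Therefore each $u\in W\setminus W'$ has an interval that starts at $o_u+1$ in $Z$ and one that ends at $o'_u\le o_u$ in $Z'$.
\end{proof}

\begin{lemma}\label{lem:balanced}
BTB outputs a tie-breaking rule whose revenue $P$ is redistributable.
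\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:switch}, \ref{lem:ready} and~\ref{lem:separate}, the output is a tie-breaking rule and $P=P^0+\sum_Z\Delta_Z$. We claim that at all times
\[
P^0+\sum_{Z\text{ recorded so far}}\Delta_Z\equiv\text{the sum of the listed terms}.
\]
Initially this is~\eqref{eq:default}. Steps (a) and (c) do not change the sum of the list. In step (b), the left side gains $\Delta_Z\equiv\mu Y^W$. By~\eqref{eq:tel} and the parity of $W$,
\[
\sigma\mu Y+\mu Y^W=\sum_h(-1)^{h-1}\mu Y_h ,
\]
so the right side also gains $\mu Y^W$.

At the end all terms have label $L+1$. By (R1), each of them gives the interval $[0,L]$ to some bidder. Hence $P\equiv0$.
\end{proof}

\subsection{Nonnegative Rebates}

Lemma~\ref{lem:balanced} already gives truthful payments that sum to zero. For individual rationality, the rebates must also be nonnegative. We split the revenue with coordinate averages, as in the Hoeffding--Efron--Stein decomposition~\cite{es}. Define the commuting operators
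\[
(E_jF)(y)=\frac{F(0,y_{-j})+F(L,y_{-j})}2,\qquad
H_i=\int_0^1E_i\prod_{j\ne i}(1-tE_j)\,dt .
\]
For the revenue $P$ of BTB, the \emph{rebate} of bidder $i$ is
\[
R_i(y)=(H_iP)(y)-(H_iP)(0).
\]

\begin{lemma}\label{lem:rebate}
The rebate $R_i$ does not depend on $y_i$, and $\sum_iR_i=P$. There is an absolute constant $A$ such that, for all sufficiently large $n$, all rebates are nonnegative.
\end{lemma}

\begin{proof}
The factor $E_i$ gives the first claim. Differentiating $\prod_j(1-tE_j)$ in $t$ and integrating over $[0,1]$ gives
\[
\sum_iH_i=1-\prod_j(1-E_j).
\]
The product on the right annihilates every redistributable function. Hence $\sum_iH_iP=P$, and $\sum_iR_i=P-P(0)=P$.

If $y_{-i}=0$, then $R_i(y)=0$. Assume from now on that $y_{-i}\ne0$. None of the implied constants below depends on $A$.

For a box $Y=\prod_jI_j$, put $\eta_j=|I_j\cap\{0,L\}|/2$. Then
\begin{equation}\label{eq:Hbox}
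(H_iY)(y)=\eta_i\int_0^1\prod_{j\ne i}\big(\one[y_j\in I_j]-t\eta_j\big)\,dt .
\end{equation}
Each factor has absolute value at most $1$. If $y_j\notin I_j$, the bound improves to $t/2$, because $I_j$ cannot contain both $0$ and $L$. If $0\in I_j$, the bound $1-t/2$ holds for every $y_j$.

Let $\Gamma_1(y)=\one[y\ne0]$. For $2\le\ell\le L$, let $\Gamma_\ell(y)$ indicate that at least two levels are at least $\ell$. Define $\rho$ by
\[
P^0=Q(A+1)\Gamma_1+Q\sum_{\ell=2}^L\Gamma_\ell+\rho .
\]
If $y\neq0$ and $y_{(2)}$ is its second highest level, the default winner has threshold $\max\{1,y_{(2)}\}$ or $y_{(2)}+1$. Thus $0\le\rho\le2Q$. We estimate the parts of $P$ separately.

\emph{The functions $\Gamma_\ell$.} Let $J_k=\int_0^{1/2}(-t)^k(1-t)^{n-1-k}\,dt$. Comparison with the beta integrals over $[0,1]$ gives
\[
J_0=\frac{1-2^{-n}}n,\qquad J_1=-\frac1{n(n-1)}+O(2^{-n}),\qquad |J_k|\le J_2=O(n^{-3})\quad(k\ge2).
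\]
If $k$ bidders other than $i$ have a positive level, then~\eqref{eq:Hbox} gives $H_i\Gamma_1=1/n-J_k$. Since $y_{-i}\neq 0$, it follows that
\[
(H_i\Gamma_1)(y)-(H_i\Gamma_1)(0)\ge\frac1{2n}.
\]
For $\ell\ge2$, the function $1-\Gamma_\ell$ is the sum of the $n+1$ boxes in which nobody, or exactly one given bidder, reaches level $\ell$. If $k$ bidders other than $i$ reach it, then
\[
H_i\Gamma_\ell=\frac1n-2J_k-kJ_{k-1}-(n-1-k)J_{k+1},
\]
where terms with coefficient zero are omitted. This is $O(n^{-2})$ for $k\in\{0,1\}$ and $1/n+O(n^{-2})$ for $k\ge2$. So $(H_i\Gamma_\ell)(y)-(H_i\Gamma_\ell)(0)\ge-O(n^{-2})$.

\emph{The function $\rho$.} We show that $|H_i\rho|=O(Q/n)$ at every profile. Order pairs (level, index) lexicographically. The value of $\rho$ is determined by the two largest pairs of the profile. The profiles with two given largest pairs, if there are any, form a box. In this box two bidders have singleton intervals and all other intervals contain $0$. We bound the sum of the absolute integrands in~\eqref{eq:Hbox} over these boxes, for a fixed profile $y$ and a fixed $t$.

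Call the pairs $(y_j,j)$ with $j\ne i$ \emph{actual}, and rank them $1,2,\dots$ from the largest. The singleton $\{\ell\}$ of bidder $j$ contributes a factor of absolute value at most $\one[(\ell,j)\text{ is actual}]+\zeta(\ell,j)$, where
\[
\zeta(\ell,j)=\one[\ell\in\{0,L\}]\cdot\begin{cases}t/2&\text{if }j\ne i,\\1/2&\text{if }j=i.\end{cases}
\]
The sum of $\zeta$ over all pairs is at most $1+nt$.

There are at least $n-3$ bidders besides $i$ and the two singleton bidders. Suppose that $\nu$ of them lie outside their intervals. Since $t/2\le2^{-1/2}(1-t/2)^{1/2}$, together they contribute at most $2^{-\nu/2}(1-t/2)^{(n-3)/2}$. If one of the two defining pairs is actual and has rank $r$, then $\nu\ge r-3$. Assign one factor $2^{-\nu/4}$ to each defining pair. The sum over all boxes is then at most
\[
\Big(\sum_{r\ge1}2^{(3-r)/4}+1+nt\Big)^2(1-t/2)^{(n-3)/2}\le(10+nt)^2e^{-(n-3)t/4}.
\]
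Its integral over $[0,1]$ is $O(1/n)$, as required.

\emph{The switches.} Fix any profile $y$. Let $\nu_Z$ be the number of pool bidders who lie outside their intervals in $Z$. By~\eqref{eq:effect}, $\Delta_Z$ is a combination, of total absolute weight at most $5Q$, of boxes that agree with $Z$ except for two bidders. The intervals of the idle bidders contain $0$. So~\eqref{eq:Hbox} gives
\[
|(H_i\Delta_Z)(y)|\le5Q\cdot2^{3-\nu_Z}\int_0^1(1-t/2)^{n/2-1}\,dt\le\frac{160\,Q}n\,2^{-\nu_Z}.
\]
By Lemma~\ref{lem:separate}, $\nu_Z+\nu_{Z'}\ge f/8$ for distinct switches. Hence at most one switch has $\nu_Z<f/16$, and $\sum_Z2^{-\nu_Z}\le1+2^{o(f)-f/16}\le2$. Therefore $|H_i\sum_Z\Delta_Z|\le320\,Q/n$ at every profile.

We apply the last two estimates at $y$ and at $0$, and we use $L\le n$. This gives
\[
R_i(y)\ge\frac Qn\Big(\frac{A+1}2-C_0\Big)
\]
for an absolute constant $C_0$. Any integer $A\ge2C_0$ completes the proof.
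\end{proof}

\subsection{Exactly Balanced Diffusion Mechanism}\label{sec:network}

We now let each branch act as one bidder. The winning branch buys the item at its threshold price and passes it on by the resale rule of IDM~\cite{idm}. The unit of money is
\[
\delta=\frac{\vb}{Q(A+L+1)} .
\]

\begin{framed}
\noindent\textbf{Exactly Balanced Diffusion Mechanism (EBDM)}

\noindent\rule{\linewidth}{0.5pt}

\noindent\textsc{Input}: a report profile $\theta'$ with disjoint branches.

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item For each $i\in r_s$, let $y_i$ be the largest $\ell\in\{1,\dots,L\}$ with $\delta p_i(\ell)\le\max_{u\in B_i}v'_u$. If there is none, let $y_i=0$.
\item If $y=0$, stop without allocating the item.
\item Pay $\delta R_i(y)$ to every $i\in r_s$.
\item Let $i$ be the winner of $y$ under BTB, and let $t=\delta p_i(\ell^*_i(y_{-i}))$. For $u\in B_i$, let $t_u$ be the maximum of $t$ and the bids in $B_i\setminus D_u$.
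\item Let $z$ be the highest bidder in $B_i$, with ties broken in a fixed order. Let $i=u_1,\dots,u_r=z$ be the path to $z$ in the critical tree. The item goes to the first $u_h$ such that $h=r$ or $v'_{u_h}\ge t_{u_{h+1}}$.
\item The winner $u_h$ pays $t_{u_h}$. Each $u_g$ with $g<h$ receives $t_{u_{g+1}}-t_{u_g}$.
\end{enumerate}
\noindent\rule{\linewidth}{0.5pt}

\noindent\textsc{Output}: the allocation and the net payments.
\end{framed}

On a star, steps 4--6 simply sell the item to $i$ at price $t$.

\begin{theorem}\label{thm:props}
For valuations in $[0,\vb]$ and all sufficiently large $n$, EBDM is \textbf{budget-balanced}, \textbf{individually rational} and \textbf{incentive compatible} on networks with disjoint branches.
\end{theorem}

\begin{proof}
If $y=0$, there are no payments. Otherwise the payments in step 6 telescope to $t_i=t=\delta P(y)$. By Lemma~\ref{lem:rebate}, step 3 returns exactly this amount. So EBDM is BB.

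Fix any branch $B_i$, an agent $u\in B_i$ and the reports of the others. Since the branches are disjoint, $u$ cannot affect $y_{-i}$. Thus she affects neither the threshold of her branch nor her rebate, if she has one. Rebates are nonnegative, so we can ignore them. If the branch has no threshold, her utility is always zero. Otherwise the branch wins exactly when its highest bid is at least a fixed price $t$.

Say that the item \emph{reaches} $u$ if she is one of $u_1,\dots,u_h$. If it does not, her utility is zero. If it does and she bids her valuation, her utility is
\begin{equation}\label{eq:utility}
v_u-t_u\quad\text{if }u=z,\qquad\qquad\max\{v_u,t_{u'}\}-t_u\quad\text{otherwise},
\end{equation}
where $u'$ follows $u$ on the path to $z$. Both expressions are nonnegative, because $z$ bids at least $t_z$ and $t_{u'}\ge t_u$. So EBDM is IR.

The set $B_i\setminus D_u$ consists of the members of the branch who are reachable without $u$. Hence $t_u$ does not depend on her report. Her critical ancestors and their prices do not depend on it either. If one of these ancestors bids at least the price of the next agent on the path to $u$, the item never reaches $u$. Otherwise it reaches her whenever some bid in $D_u$ exceeds $t_u$. In this case a misreport can give her positive utility in only two ways.

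First, she may win and obtain $v_u-t_u>0$. Then the item also reaches her when she is truthful, and~\eqref{eq:utility} is at least $v_u-t_u$.

Second, she may pass the item to a child in the critical tree at a price $t'>t_u$. Her own bid is then below $t'$. So $t'$ is the bid of an agent $j\in D_u\setminus\{u\}$ outside that child's subtree, while the highest bidder $z'$ is inside it and bids at least $t'$. Suppose that $j$ and $z'$ belonged to the subtree of a single child of $u$ under her truthful report. Every path to either of them would then pass through this child. This would remain true after she withholds invitations, contrary to the choice of $j$ and $z'$. So they lie in the subtrees of different children when she is truthful. In that case the item reaches her, and either $u=z$ and $v_u\ge t'$, or one of $j,z'$ lies outside $D_{u'}$ and $t_{u'}\ge t'$. Thus~\eqref{eq:utility} is at least $t'-t_u$, and EBDM is IC.
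\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ such that, for every $n$ and valuations in $[0,\vb]$, there is a deterministic IC, IR and BB mechanism on networks with disjoint branches whose loss is at most $C_1n^{-1/10}\,\vb$. On a star, its welfare is at least $\max_iv_i-C_1n^{-1/10}\,\vb$ at every profile.
\end{theorem}

\begin{proof}
For bounded $n$, the mechanism that never allocates and makes no payments suffices. For large $n$ we use EBDM. All valuations in a branch of level $\ell\ge0$ are below $\delta Q(A+\ell+2)$. If $y=0$, the loss is therefore at most $(A+2)\delta Q$.

Otherwise let $w\in B_i$ be the winner. By step 5, $v_w\ge t_w$. So $v_w$ is at least $t$ and at least every valuation in $B_i\setminus D_w$. For $j\ne i$ we have $\ell_i^*\ge y_j$, and hence $v_w\ge t\ge\delta Q(A+y_j)$. Thus no valuation in $B_j$ exceeds $v_w+2\delta Q$. In all cases the loss is at most
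\[
(A+2)\delta Q=\frac{A+2}{A+L+1}\,\vb=O(n^{-1/10})\,\vb .\qedhere
\]
\end{proof}

\section{Limits of Exact Redistribution}

In this section we show that Theorem~\ref{thm:main} cannot be made multiplicative and that its loss cannot decrease faster than $1/n$. Both results are proved on a star, so they apply to every domain of networks that contains the star. Neither result assumes IR. We assume that the allocation is Borel measurable.

By Myerson's characterization~\cite{myerson}, in an IC mechanism $\pi_i$ is nondecreasing in $v_i$, and
\[
x_i(v)=x_i(0,v_{-i})+P_i(v),\qquad\text{where}\quad P_i(v)=v_i\pi_i(v)-\int_0^{v_i}\pi_i(t,v_{-i})\,dt .
\]
Thus $P_i$ is the threshold bid of $i$ if she wins, and zero otherwise. In this section, let $P=\sum_iP_i$. For $T\subseteq N$, let $(v_T,0)$ be the profile $v$ with all coordinates outside $T$ set to zero. Define
\[
(\Alt F)(v)=\sum_{T\subseteq N}(-1)^{|T|}F(v_T,0).
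\]
This classical alternating sum vanishes on any function that does not depend on one of the coordinates. Hence
\begin{equation}\label{eq:alt}
\Alt S=\Alt P .
\end{equation}

We begin with unbounded valuations. The proof applies revenue equivalence to a shifted equal-revenue distribution, whose virtual valuation is constant. We write $v_{(2)}$ for the second highest valuation, which is the Vickrey revenue.

\begin{theorem}\label{thm:ratio}
Let $n\ge2$, and let valuations range over $[0,\infty)$. Suppose that a deterministic IC mechanism on the star has measurable allocation and always obtains at least a fraction $\alpha>0$ of the optimal welfare. Then it is not BB. Moreover, if $0\le S(v)\le\beta v_{(2)}$ for all $v$, then
\[
\beta\ge\frac1{(n-2)2^{n-2}+1}.
\]
\end{theorem}

\begin{proof}
Draw the valuations independently with $\Pr[v_i>t]=1/(1+t)$ for $t\geq0$. Fix $T\ne\emptyset$ and consider the profile $(v_T,0)$. By the welfare guarantee, a member of $T$ wins almost surely, and each $i\in T$ has a finite threshold $t_i$ given the other valuations. Conditionally on these valuations, the expectation of $P_i$ is
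\[
\frac{t_i}{1+t_i}=1-\Pr[i\text{ wins}\mid v_{-i}].
\]
Summing over $i\in T$ gives $\mathbb E\,P(v_T,0)=|T|-1$. In particular, this holds for the Vickrey revenue. Since $P(0)=0$, equation~\eqref{eq:alt} gives
\[
\mathbb E\,\Alt S=\sum_{T\ne\emptyset}(-1)^{|T|}(|T|-1)=1 .
\]
So $S$ is not identically zero. If $0\le S\le\beta v_{(2)}$, we drop the sets of odd size from $\Alt S$, bound the remaining terms and take expectations. This gives
\[
1\le\beta\sum_{T\ne\emptyset,\ |T|\text{ even}}(|T|-1)=\beta\big((n-2)2^{n-2}+1\big).\qedhere
\]
\end{proof}

The bound does not depend on $\alpha$, and it is within a factor $n^2$ of the fraction that Guo and Conitzer~\cite{gc09} attain with $\alpha=1$. So accepting any positive welfare ratio, however small, reduces the worst-case residual fraction by at most a factor $n^2$.

For bounded valuations, we replace the distribution by a signed test function that vanishes near the upper boundary. We cut the function off in stages, and each stage uses an interval of valuations slightly longer than the loss.

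\begin{lemma}\label{lem:test}
Let $n\ge2$ and $0<\varepsilon<1/n$. There is a smooth function $\psi$ on $\mathbb R^n$ with the following properties.
\begin{enumerate}
\item It vanishes in a neighbourhood of $[0,\varepsilon]^n$ and of each hyperplane $v_i=1$.
\item For $i\ne j$, we have $\partial_i\partial_j\big((v_i-v_j)\psi\big)=0$ in a neighbourhood of every $v$ with $\min\{v_i,v_j\}\ge\max_uv_u-\varepsilon$.
\item $\int_0^1\psi(t,\dots,t)\,dt>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonempty set $T$ and a smooth function $F$, let $(\mathcal A_TF)(v)$ be the expectation of $F$ after all coordinates in $T$ are replaced by $\sum_{i\in T}\xi_iv_i$. Here $\xi$ is uniform on the probability simplex on $T$.

The Hermite--Genocchi formula~\cite{deboor} states that the divided difference of a smooth function $g$ at the nodes $v_T$ is
\[
g[v_T]=\frac{1}{(|T|-1)!}\,\mathbb E\,g^{(|T|-1)}\Big(\sum_{i\in T}\xi_iv_i\Big).
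\]
So, as a function of $v_T$, every $\mathcal A_TF$ is a divided difference, and $\mathcal A_T$ fixes every divided difference in $v_T$. For distinct $i,j\in T$ we have $(v_i-v_j)g[v_T]=g[v_{T\setminus\{j\}}]-g[v_{T\setminus\{i\}}]$. For $\emptyset\ne U\subseteq T$, the value $g[v_T]$ is the divided difference of $t\mapsto g[t,v_{T\setminus U}]$ at the nodes $v_U$. Consequently,
\begin{equation}\label{eq:dd}
\partial_i\partial_j\big((v_i-v_j)\mathcal A_TF\big)=0\quad(i\ne j\text{ in }T),\qquad\mathcal A_U\mathcal A_TF=\mathcal A_TF\quad(\emptyset\ne U\subseteq T).
\end{equation}

Choose $\gamma>0$ with $n(\varepsilon+3\gamma)<1$, and put $c_k=k(\varepsilon+3\gamma)$. Let $\chi\ge0$ be a nonzero smooth function supported in $[\varepsilon+\gamma,\varepsilon+2\gamma]$. We construct smooth functions $\psi_1,\dots,\psi_n$ such that
\begin{itemize}
\item[(i)] $\psi_k(v)=0$ if at least $n-k+1$ coordinates exceed $c_k$;
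\item[(ii)] $\psi_k(v)=(\mathcal A_U\psi_k)(v)$ if $U\neq\emptyset$ and all coordinates in $U$ exceed $c_k$;
\item[(iii)] $\partial_i\partial_j((v_i-v_j)\psi_k)=0$ on the open set $\Omega_{ij}=\{v:\min\{v_i,v_j\}>\max_uv_u-\varepsilon-\gamma\}$;
\item[(iv)] $\psi_k(t,\dots,t)=\chi(t)$, and $\psi_k(v)=0$ if $\max_uv_u<\varepsilon+\gamma$.
\end{itemize}
Then $\psi=\psi_n$ has the required properties.

By~\eqref{eq:dd} and the support of $\chi$, the function $\psi_1=\mathcal A_N(\chi(v_1))$ satisfies (i)--(iv). Given $\psi_k$ with $k<n$, take a smooth function $h$ that is $0$ on $(-\infty,c_k+\varepsilon+2\gamma]$ and $1$ on $[c_{k+1},\infty)$. Define
\[
F_T=\mathcal A_T\big(h(v_{\min T})\,\psi_k\big),\qquad\psi_{k+1}=\psi_k-\sum_{|T|=n-k}F_T .
\]
By (i) and the choice of $h$, the support of $F_T$ lies in the set
\begin{equation}\label{eq:support}
\Big\{v:\ \max_{i\in T}v_i\ge c_k+\varepsilon+2\gamma\ \text{ and }\ v_j\le c_k\text{ for all }j\notin T\Big\}.
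\end{equation}
This set misses the diagonal and the region $\max_uv_u<\varepsilon+\gamma$, so (iv) is preserved. It also misses $\Omega_{ij}$ unless $i,j\in T$, and in that case~\eqref{eq:dd} applies. So (iii) is preserved.

For (ii), suppose that all coordinates in $U$ exceed $c_{k+1}$. If $U\subseteq T$, then $\mathcal A_UF_T=F_T$ by~\eqref{eq:dd}. Otherwise both $F_T(v)$ and $(\mathcal A_UF_T)(v)$ vanish by~\eqref{eq:support}.

For (i), suppose that $|T|=n-k$ and all coordinates in $T$ exceed $c_{k+1}$. By~\eqref{eq:support}, $F_{T'}(v)=0$ for all $T'\ne T$. Moreover, $F_T(v)=(\mathcal A_T\psi_k)(v)=\psi_k(v)$ by the choice of $h$ and by (ii). Hence $\psi_{k+1}(v)=0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, and let valuations range over $[0,\vb]$. Every deterministic IC and BB mechanism on the star with measurable allocation has loss at least $\vb/n$.
\end{theorem}

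\begin{proof}
Scale so that $\vb=1$. Suppose that the loss is at most $\varepsilon$, where $0<\varepsilon<1/n$, and take $\psi$ from Lemma~\ref{lem:test}. Write $\partial_T=\prod_{i\in T}\partial_i$. For a bounded measurable $F$, define
\[
\Lambda(F)=(-1)^n\int_{[0,1]^n}(\Alt F)(v)\,\partial_N\psi(v)\,dv=\sum_{T\subseteq N}\int_{[0,1]^T}(F\,\partial_T\psi)(v_T,0)\,dv_T .
\]
The second expression follows by integrating out the coordinates outside $T$, since $\psi$ vanishes near the faces $v_i=1$. By BB and~\eqref{eq:alt}, $\Lambda(P)=0$.

For a smooth function $g$ with $g(1)=0$, the formula for $P_i$ and Fubini's theorem give
\[
\int_0^1P_i(t,v_{-i})\,g'(t)\,dt=\int_0^1\pi_i(t,v_{-i})\,\big(t\,g(t)\big)'\,dt .
\]
For $i\in T$, we apply this to $\partial_{T\setminus\{i\}}\psi$ as a function of $v_i$. For $i\notin T$, both $P_i$ and $\partial_T(v_i\psi)$ vanish at $(v_T,0)$. Therefore
\begin{equation}\label{eq:Lambda}
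\Lambda(P)=\sum_{T\subseteq N}\int_{[0,1]^T}\sum_{i\in N}\big(\pi_i\,\partial_T(v_i\psi)\big)(v_T,0)\,dv_T .
\end{equation}
This formula holds for every IC mechanism with measurable allocation, including the Vickrey auction with fixed tie-breaking.

We compare the integrands for the two mechanisms at a point $(v_T,0)$. If all valuations are at most $\varepsilon$, both integrands vanish. Otherwise the given mechanism allocates to some agent $i$ whose valuation is within $\varepsilon$ of the highest, and the Vickrey auction allocates to a highest bidder $j$. Both valuations are positive, so $i,j\in T$. The integrands differ by $\partial_T((v_i-v_j)\psi)$, which is zero by Lemma~\ref{lem:test}. Hence $\Lambda(v_{(2)})=\Lambda(P)=0$.

On the other hand, $v_{(2)}=\int_0^1\one[v_{(2)}>t]\,dt$. For $t\geq 0$, the alternating sum of $\one[v_{(2)}>t]$ is zero unless all coordinates exceed $t$. In that case it equals $\sum_{|T|\ge2}(-1)^{|T|}=n-1$. Thus
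\[
\Lambda(v_{(2)})=(n-1)\int_0^1(-1)^n\int_{[t,1]^n}\partial_N\psi(v)\,dv\,dt=(n-1)\int_0^1\psi(t,\dots,t)\,dt>0,
\]
which is a contradiction.
\end{proof}

By Proposition~\ref{prop:fixed}, this bound is tight for $n=2$. Fixed pricing is thus optimal for two bidders, while Theorem~\ref{thm:main} shows that it is far from optimal for many.

\section{Discussion and Conclusion}

We have related efficiency to the residual budget for deterministic single-item mechanisms. With valuations in $[0,\vb]$, the smallest loss of a measurable IC, IR and exactly balanced mechanism lies between $\vb/n$ and $O(n^{-1/10})\,\vb$. This holds in the traditional setting and on networks with disjoint branches. With unbounded valuations, any positive welfare ratio forces nearly the same worst-case residual fraction as full efficiency.

Several questions remain. We have not determined the exponent of the optimal loss. The construction proves existence, but it needs a large $n$, treats the bidders asymmetrically and may use $\exp(O(\sqrt n\log n))$ switches. We do not claim that it runs in polynomial time. A related question, on computing the best deterministic balanced mechanism for a given prior, is posed in~\cite{conitzer}.

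Finally, our network result needs disjoint branches. When branches overlap, an agent's report can affect the other branches, and through them her own price and rebate. On an arbitrary network one can still run EBDM among the sponsor's neighbours alone. This is IC, IR and BB, and its welfare is within $O(n^{-1/10})\,\vb$ of the highest valuation of a neighbour. It is open whether the guarantee of IDM can be approached with exact balance on every network.

\begin{thebibliography}{99}

\bibitem{derand} G.~Aggarwal, A.~Fiat, A.~V. Goldberg, J.~D. Hartline, N.~Immorlica and M.~Sudan. Derandomization of auctions. In \emph{STOC}, 2005.

\bibitem{cavallo} R.~Cavallo. Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments. In \emph{AAMAS}, 2006.

\bibitem{conitzer} V.~Conitzer. Open problem: Computing the optimal deterministic budget-balanced mechanism. arXiv:2610.08795, 2026.

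\bibitem{deboor} C.~de Boor. Divided differences. \emph{Surveys in Approximation Theory} 1, 2005.

\bibitem{destroy} G.~de Clippel, V.~Naroditskiy, M.~Polukarov, A.~Greenwald and N.~R. Jennings. Destroy to save. \emph{Games and Economic Behavior} 86, 2014.

\bibitem{es} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Annals of Statistics} 9, 1981.

\bibitem{gl} J.~R. Green and J.-J. Laffont. \emph{Incentives in Public Decision-Making}. North-Holland, 1979.

\bibitem{gu} S.~Gu, Y.~Zhang, Y.~Zhao and D.~Zhao. A redistribution framework for diffusion auctions. In \emph{AAMAS}, 2023. arXiv:2303.03075.

\bibitem{gc09} M.~Guo and V.~Conitzer. Worst-case optimal redistribution of VCG payments in multi-unit auctions. \emph{Games and Economic Behavior} 67, 2009.

\bibitem{gc14} M.~Guo and V.~Conitzer. Better redistribution with inefficient allocation in multi-unit auctions. \emph{Artificial Intelligence} 216, 2014.

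\bibitem{gncgj} M.~Guo, V.~Naroditskiy, V.~Conitzer, A.~Greenwald and N.~R. Jennings. Budget-balanced and nearly efficient randomized mechanisms: Public goods and beyond. In \emph{WINE}, 2011.

\bibitem{hr} K.~M. Hagerty and W.~P. Rogerson. Robust trading mechanisms. \emph{Journal of Economic Theory} 42, 1987.

\bibitem{kot} M.~Kato, S.~Ohseto and S.~Tamura. Strategy-proofness versus symmetry in economies with an indivisible good and money. \emph{International Journal of Game Theory} 44, 2015.

\bibitem{idm} B.~Li, D.~Hao, D.~Zhao and T.~Zhou. Mechanism design in social networks. In \emph{AAAI}, 2017.

\bibitem{lms} Y.~Long, D.~Mishra and T.~Sharma. Balanced ranking mechanisms. \emph{Games and Economic Behavior} 105, 2017.

\bibitem{moulin} H.~Moulin. Almost budget-balanced VCG mechanisms to assign multiple objects. \emph{Journal of Economic Theory} 144, 2009.

\bibitem{myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6, 1981.

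\bibitem{ns} S.~Nath and T.~Sandholm. Efficiency and budget balance in general quasi-linear domains. \emph{Games and Economic Behavior} 113, 2019. arXiv:1610.01443.

\bibitem{vickrey} W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance} 16, 1961.

\bibitem{nrm} W.~Zhang, D.~Zhao and H.~Chen. Redistribution mechanism on networks. In \emph{AAMAS}, 2020. arXiv:1910.09335.

\bibitem{pdm} X.~Zhang, Z.~Li, Y.~Cao, Y.~Huang and H.~Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.

\end{thebibliography}

\end{document}
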